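# Finite but Not Fast: Newton's Method for Support Vector Machines Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite Newton method trains a support vector machine with the squared hinge loss by repeatedly fitting least squares to the examples that violate the margin and searching along the line to that fit. It reaches the exact optimum after finitely many iterations, and usually after very few. We show that it is not a polynomial-time algorithm. We construct linearly separable datasets with $d$ features, fewer than $3d$ examples and $O(d)$-bit entries on which the method, started at the origin, keeps misclassifying a constant fraction of the data for $\Omega(2^{d/3})$ iterations. This holds for exact line-search, for Armijo backtracking, and for every regularization strength, including zero. It holds even on data that a single gradient step classifies perfectly. We also obtain exponential lower bounds for the corresponding Newton methods for linear inequalities, Huber regression and the dual of the elastic net.

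## 1 Introduction

Several standard learning problems have convex, continuously differentiable, piecewise quadratic objectives. Examples include support vector machines (SVMs) with the squared hinge loss and regression with the Huber loss. Newton's method is especially simple for these problems: minimize the current quadratic piece, then perform a line-search towards its minimizer.

This method terminates at the exact solution. Finite termination was proved by Han (1980) for linear inequalities, by Madsen and Nielsen (1990) for Huber regression, and by Mangasarian (2002) and Keerthi and DeCoste (2005) for SVMs. The observed number of iterations is small and grows little with the size of the dataset (Chapelle, 2007). Inexact versions are used in libraries such as LIBLINEAR (Fan et al., 2008).

These guarantees leave the worst-case running time open. The objective can have exponentially many pieces, and the standard global rate depends polynomially on a condition number that can be exponential in the input length. Either bound could be pessimistic. One iteration can add and remove many examples, and the unregularized method is invariant under linear changes of variables. A polynomial iteration bound would give a very simple polynomial-time algorithm for learning halfspaces. To our knowledge, neither such a bound nor a superpolynomial example was known.

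### 1.1 Contributions

In Section 3.1, we prove that the finite Newton method can require $\Omega(2^{d/3})$ iterations to separate $O(d)$ linearly separable examples in dimension $d$. The result uses the default initialization $w_0=0$ and covers a class of step-size rules that includes exact line-search and Armijo backtracking. Earlier exponential examples for SVMs (Gärtner et al., 2012) concern algorithms that must visit every breakpoint of the regularization path.

In Section 3.2, we show that the worst-case number of iterations is polynomial in the condition number $\kappa$, even when the numbers of features and examples are $O(\log\kappa)$. We also show that the lower bound persists when all label-multiplied examples point in nearly the same direction.

In Section 4, we transfer the lower bound to Huber regression and to the semismooth Newton method for the dual of the elastic net.

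## 2 Background

We multiply each feature vector by its label and denote the resulting examples by $a_1,\dots,a_n\in\mathbb R^d$. Example $i$ is misclassified by $w$ if $\langle a_i,w\rangle<0$. For $\lambda\ge0$, the objective is
$$
f(w)=\frac\lambda2\|w\|^2+\frac12\sum_{i=1}^n\big(1-\langle a_i,w\rangle\big)_+^2 .
$$
Norms are Euclidean for vectors and spectral for matrices. The function $f$ is $L$-smooth with $L=\lambda+\|\sum_i a_ia_i^\top\|$. When $\lambda>0$, its condition number is $\kappa=L/\lambda$.

The *active set* at $w$ is $\mathcal A(w)=\{i:\langle a_i,w\rangle<1\}$. The finite Newton method is
$$
w_{t+1}=w_t+\eta_tv_t,\qquad v_t=-H_t^{-1}\nabla f(w_t),\qquad H_t=\lambda I+\sum_{i\in\mathcal A(w_t)}a_ia_i^\top .
$$
The *Newton point* $\bar w_t=w_t+v_t$ is the regularized least-squares fit to the active examples. The matrix $H_t$ is invertible in every iteration that we analyze, even when $\lambda=0$. The proofs are unchanged if examples with margin exactly one count as active.

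Let $\phi_t(\eta)=f(w_t+\eta v_t)$, and let $\eta_t^*$ be its smallest minimizer on $[0,\infty)$. For $\gamma\in(0,1]$, we call the step-sizes *$\gamma$-admissible* if they satisfy three conditions.

- **(S1)** $f(w_{t+1})\le f(w_t)$.
- **(S2)** $\eta_t\ge\gamma\,\langle v_t,H_tv_t\rangle/(L\|v_t\|^2)$.
- **(S3)** If $\mathcal A(\bar w_t)\subseteq\mathcal A(w_t)$, then $1\le\eta_t\le\eta_t^*$.

Exact line-search takes $\eta_t=\eta_t^*$. Armijo backtracking takes the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ with $\phi_t(\eta)\le\phi_t(0)+\zeta\eta\phi_t'(0)$, where $\zeta\in(0,1/2]$. Both are $\gamma$-admissible, as is exact line-search restricted to $[0,1]$ (Lemma 9 in Appendix D).

## 3 Lower Bounds for the Finite Newton Method

We first state the main lower bound (Section 3.1) and then discuss the roles of conditioning and of the angles between examples (Section 3.2).

### 3.1 Exponential iteration complexity

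**Theorem 1 (Exponential lower bound).** *Fix $\gamma\in(0,1]$ and $\lambda\ge0$. For every $m\ge1$ there is a dataset with $d=3m+2$ features and $n=3d-1$ examples such that (a) it is linearly separable and $\min f\le2^{-d}$, (b) up to a common power of two, its entries are rationals with $O(d)$ bits, and (c) $\kappa\le2^{O(d)}$ if $\lambda>0$. On this dataset, the finite Newton method with (i) initialization $w_0=0$ and (ii) any $\gamma$-admissible step-sizes satisfies*
$$
\#\{i:\langle a_i,w_t\rangle<0\}\ge\frac n9\quad\text{and}\quad f(w_t)\ge\frac n{18}\qquad\text{for all }\ 2\le t<3\cdot2^m .
$$
*The implied constants depend only on $\gamma$.*

Appendix A contains the proof. Since $\min f<1/2$, every minimizer has zero training error, so stopping early does not avoid the difficulty. With $\lambda=0$ and exact line-search, the method is Han's algorithm for the feasible system $\langle a_i,w\rangle\ge1$. That algorithm is therefore exponential as well. In contrast, the optimization problem itself is solvable in polynomial time (Kozlov et al., 1979).

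The construction uses examples of very large norm, which behave like stiff walls, to form a cube of Klee and Minty (1972). The long path on this cube always leaves the lowest-indexed wall with a negative multiplier. A cube alone does not suffice, because a Newton step releases *all* walls with negative multipliers at once.

To close these shortcuts, we attach a decoy variable to each level of the cube. Each edge of the long path is then traversed in three stages.

1. **Pricing.** At a vertex, a nearly full Newton step releases every wall with a negative multiplier, together with the decoys of the same levels.
2. **Relocking.** The next direction is dominated by the lowest released decoy, which falls back against its own wall. Its motion pushes every higher released wall back into the active set. Exactly one wall remains released.
3. **Moving.** The method follows the corresponding edge. The Newton point is far away compared with the length of the edge, so the step-sizes are too small to release another wall.

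With exact line-search, each stage takes one iteration.

### 3.2 Conditioning and angles

**Corollary 1 (Dependence on the condition number).** *Under $\lambda>0$, the finite Newton method with exact line-search or Armijo backtracking reduces the suboptimality by a factor of $10$ within $O(\kappa^2)$ iterations. Conversely, for every sufficiently large $\bar\kappa$, there is a separable dataset with $\kappa\le\bar\kappa$ and $n,d=O(\log\bar\kappa)$ on which this reduction takes $\bar\kappa^{\Omega(1)}$ iterations from $w_0=0$. The constants depend only on the line-search parameters.*

The upper bound is the standard rate for preconditioned descent. It shows that an exponential condition number is necessary in Theorem 1. The lower bound rules out every guarantee of the form $\mathrm{poly}(n,d,\log\kappa)$.

**Corollary 2 (Nearly parallel examples).** *Fix $\alpha\in(0,\pi/4)$ and $\lambda\ge0$. For exact line-search or Armijo backtracking, the lower bound of Theorem 1 also holds on a dataset of the same dimensions whose examples all make an angle of at most $\alpha$ with one direction.*

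All inner products between these examples are positive. Hence one gradient step from the origin, or one perceptron update, classifies every example correctly. Both corollaries are proved in Appendix B.

## 4 Huber Regression and the Elastic Net

Huber regression minimizes $\sum_i\psi(y_i-\langle a_i,w\rangle)$, where $\psi(r)=r^2/2$ for $|r|\le1$ and $\psi(r)=|r|-1/2$ otherwise. The elastic net minimizes $\frac12\|X\beta-y\|^2+\lambda_1\|\beta\|_1+\frac12\|\beta\|^2$. Writing $X_j$ for the columns of $X$, its dual is equivalent to minimizing
$$
\frac12\|\xi-y\|^2+\frac12\sum_j\big(|\langle X_j,\xi\rangle|-\lambda_1\big)_+^2 . \tag{1}
$$
Problems of this form are solved inside augmented Lagrangian methods for the Lasso (Li et al., 2018). For both objectives, Newton's method uses the Hessian of the current quadratic piece.

**Theorem 2.** *Let $d=3m+2$. With exact line-search or Armijo backtracking, Newton's method can require at least $3\cdot2^m$ iterations to terminate on (a) Huber regression with $3d$ observations in $\mathbb R^d$ and $O(d)$-bit entries, started at the origin, and (b) problem (1) with $X\in\mathbb R^{d\times d}$, started at a suitable point.*

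The proof, in Appendix C, shows that both problems can reproduce the trajectory of Theorem 1 exactly.

## 5 Related Work

The finite Newton method is a semismooth Newton method (Qi and Sun, 1993) with a line-search. For the related Newton-min method on linear complementarity problems, Ben Gharbia and Gilbert (2012) show that full steps can cycle. Dussault et al. (2019) give a lower bound, linear in the dimension, for one of its line-search variants. Our bound is exponential and concerns a descent method on a convex objective.

Exponential examples are well known for algorithms that pivot on one constraint at a time. They include the simplex method (Klee and Minty, 1972), complementary pivoting on positive definite problems (Fathi, 1979), regularization paths for SVMs and the Lasso (Gärtner et al., 2012; Mairal and Yu, 2012), and Wolfe's minimum-norm-point algorithm (De Loera et al., 2020). We borrow the cube and its Gray-code path from Klee and Minty. The additional task is to make a Newton method follow that path.

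Policy iteration also changes many decisions simultaneously. Its exponential lower bounds (Friedmann, 2009; Fearnley, 2010) use auxiliary gadgets to postpone useful changes. Our decoys serve a similar purpose, but act through the line-search.

For smooth objectives, Cartis et al. (2010) construct nonconvex functions on which Newton's method is slow. Arjevani et al. (2019) prove second-order oracle lower bounds for convex functions, in a dimension that grows with the number of iterations. Shea and Schmidt (2024) study the benefits of exact line-search for Newton's method. These results do not bound the complexity of the finite Newton method in terms of its input length.

## 6 Conclusion

The finite Newton method has exponential worst-case complexity, even on separable data and from its default initialization. Our analysis assumes exact linear solves and does not cover trust-region variants. The examples rely on widely different scales, so smoothed analysis may still explain the method's practical speed. The exact exponent of $\kappa$ in Corollary 1 also remains open.

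## A Proof of Theorem 1

### A.1 The dataset

**Parameters.** Let $\theta$ be a sufficiently small power of two, depending only on $\gamma$. Set
$$
\delta=\theta^3,\quad \Delta=\delta^{m+2},\quad \ell=2^{-C_1m},\quad \varepsilon=2^{-C_2m},\quad K=2^{C_3m},
$$
$$
\ell_j=8^j\delta^{1-j}\ell,\qquad \omega_i=(1+|i|)^{-2}.
$$
The integers $C_1<C_2<C_3$ are chosen sufficiently large, in this order.

In this appendix, $O(\cdot)$ hides absolute constants. For $i\in\{0,1,2\}$, the notation $O_i(y)$ denotes a quantity of norm at most $2^{Cm}y$, where $C$ depends only on $\gamma,\theta,C_1,\dots,C_i$. In particular, $C$ does not depend on $m$, the iteration, or any later constant. We write $y\ge1/O_i(1)$ for a lower bound $y\ge2^{-Cm}$ of the same kind.

We allow a general regularizer $\frac12\langle w,\Lambda w\rangle$ with $0\preceq\Lambda\preceq K^{-3}I$, and modify $H_t$ and $L$ accordingly. Section A.4 obtains every $\lambda$ by rescaling.

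**Coordinates.** The $d=3m+2$ features are $x_1,\dots,x_m$, $z_1,\dots,z_m$, $s_1,\dots,s_m$, $u_1$ and $u_2$. Define
$$
x_{m+1}=\frac{3u_1-4u_2}5,\qquad s_0=\frac{4u_1+3u_2}5 .
$$
Then $(x,z,s)$ is a second orthonormal coordinate system. We set $x_0=z_{m+1}=0$ and identify linear forms with vectors.

**Heavy examples.** With $p_j=\theta\sum_{i<j}\omega_{j-i}z_i$, define the linear forms
$$
\begin{aligned}
g_j^0&=\delta x_j-x_{j-1}-\theta z_j+p_j &&(1\le j\le m+1),\\
g_j^1&=\ell_js_j-\delta x_j-x_{j-1}-\theta z_j+p_j &&(1\le j\le m),\\
b_j&=z_j+p_j &&(1\le j\le m),\\
g_\star&=\varepsilon s_0+\frac2{2m+1}\Big(\sum_{j=1}^{m+1}g_j^0+\sum_{j=1}^mb_j\Big).
\end{aligned}
$$
Let $\mathcal H$ be the set of these $d$ forms. The *heavy examples* are $Kg$ for $g\in\mathcal H$. The variables $z_j$ are the decoys, and $g_\star$ matters only in the first iteration.

For $\sigma\in\{0,1\}^m$, put $\sigma_{m+1}=0$ and define the *basis*
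$$
B_\sigma=\{g_j^{\sigma_j}:1\le j\le m+1\}\cup\{b_j:1\le j\le m\}.
$$
We write $B_0$ for the basis of the zero vector. For $S\subseteq\mathcal H$, let $G_S$ be the matrix with rows $S$.

The $(z,x)$ columns of $G_{B_\sigma}$ form a square triangular matrix. It does not depend on $\ell$, its entries have magnitude at most one, and its diagonal entries are $1$ or $\pm\delta$. Its inverse is therefore $O_0(1)$. To solve a system with matrix $G_{\mathcal H}$, one can first find $(z,x)$ from $B_0$ and then find each $s_j$ separately. Deleting rows does not decrease the smallest eigenvalue of a Gram matrix, so
$$
(G_SG_S^\top)^{-1}=O_0(1)\ \text{ for }S\subseteq B_\sigma,\qquad (G_SG_S^\top)^{-1}=O_2(1)\ \text{ for }S\subseteq\mathcal H. \tag{2}
$$

**Light examples.** Define $c\in\mathbb R^d$ by
$$
x_j(c)=0,\quad z_j(c)=-(1-\theta)\theta\delta^j,\quad s_j(c)=\tfrac12\quad(1\le j\le m),
$$
$$
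u_1(c)=1,\qquad u_2(c)=\tfrac34-\tfrac54\Delta .
$$
Thus $x_{m+1}(c)=\Delta$ and $s_0(c)=\frac54-\frac34\Delta$.

For each feature $i\ne u_1$, let $\alpha_i^\pm$ be $\frac12\big(\sqrt{2-c_i^2}\pm c_i\big)$, rounded to the nearest multiple of $1/K$. These numbers lie in $[1/5,1]$. The *light examples* are
$$
e_{u_1},\qquad \alpha_i^+e_i+K^{-1}e_{u_1},\qquad-\alpha_i^-e_i+K^{-1}e_{u_1}\qquad(i\ne u_1).
$$
There are $n=3d-1$ examples in total.

Let $q$ be the regularizer plus $\frac12\sum_{a\text{ light}}(1-\langle a,w\rangle)^2$. Before rounding, $\alpha_i^+-\alpha_i^-=c_i$ and $(\alpha_i^+)^2+(\alpha_i^-)^2=1$. Hence
$$
\nabla q(w)=Qw-\tilde c,\qquad Q=I+O_0(1/K)\succeq\tfrac12I,\qquad\tilde c=c+O_0(1/K). \tag{3}
$$
Without the row $g_\star$, the matrix $G_{\mathcal H}$ has absolute row and column sums $O(1)$. Also $\|g_\star\|=O(1)$. Thus $L\le C_0K^2$ for an absolute constant $C_0$. We require $\theta\le\gamma/(256C_0)$.

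**The region containing the trajectory.** Let $c^s$ have the same $s$-coordinates as $c$, with $x=z=0$. Let $U$ be the ball of radius $\Delta/4$ around $c^s$. At its center, $u_1=1-\frac35\Delta$ and $u_2=\frac34-\frac9{20}\Delta$.

Throughout $U$, we have $u_1<1$, and all other features have magnitude at most $4/5$. So **all light examples are active in $U$**. Moreover, $s_1,\dots,s_m,u_2\ge1/3$ in $U$, and each of these features contributes a misclassified light example. So **every point of $U$ misclassifies at least $m+1\ge n/9$ examples**.

### A.2 The limiting path

For $S\subseteq\mathcal H$, let $w_S$ be the orthogonal projection of $c$ onto $\ker G_S$. Define its multipliers by
$$
w_S-c=\sum_{g\in S}\mu_g^S\,g,\qquad\text{so that}\qquad\mu^S=-(G_SG_S^\top)^{-1}G_Sc. \tag{4}
$$
We abbreviate $w_\sigma=w_{B_\sigma}$ and $\mu^\sigma=\mu^{B_\sigma}$.

The coordinates $x_j,z_j$ and the forms $g_j^0,g_j^1,b_j$ have *level* $j$. Let $\pi_j=(-1)^{\sigma_j+\dots+\sigma_{m+1}}$. We call level $j$, and its members of $B_\sigma$, *open* if $\pi_j=1$ and *closed* otherwise. Level $m+1$ is always open.

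Let $k$ be the lowest open level. If $k\le m$, let $\sigma^+$ be obtained by flipping $\sigma_k$, and define
$$
g_{\rm out}=g_k^{\sigma_k},\qquad g_{\rm in}=g_k^{1-\sigma_k},\qquad E=B_\sigma\setminus\{g_{\rm out}\},\qquad R=\{g\in B_\sigma:g\text{ is closed}\}.
$$
Then $B_{\sigma^+}=E\cup\{g_{\rm in}\}$. The flip closes level $k$, opens every lower level, and leaves the higher levels unchanged. It therefore decreases $\sum_{j\le m\text{ open}}2^{j-1}$ by exactly one. Starting from $\sigma=0$, where all levels are open, **there are exactly $2^m-1$ flips**.

**Lemma 1.** *If $w\in U\cap\ker G_{B_\sigma}$, then $g(w)\ge\varepsilon$ for all $g\in\mathcal H\setminus B_\sigma$.*

*Proof.* The equations $b_j=0$ give $z=0$. With $\xi_j=\delta^jx_j$, we have
$$
g_j^0=\delta^{1-j}(\xi_j-\xi_{j-1}),\qquad g_j^1=\delta^{1-j}(8^j\ell s_j-\xi_j-\xi_{j-1}).
$$
For each $j\le m$, one of these vanishes, and $s_j\in[1/3,2/3]$. Induction gives $0\le\xi_j\le\frac23 8^j\ell$. The other form equals the sum of the two, which is
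$$
\delta^{1-j}(8^j\ell s_j-2\xi_{j-1})\ge8^j\ell/6\ge\varepsilon .
$$
All forms in $B_0$ are thus nonnegative at $w$, so $g_\star(w)\ge\varepsilon s_0\ge\varepsilon$. ∎

The next lemma is the property for which the decoys are designed.

**Lemma 2.** *For every $\sigma$, we have $w_\sigma=c^s+O_0(\ell)$ and the following.*

*(a) Each $g\in B_\sigma$ has $|\mu_g^\sigma|\ge2\Delta$, and $\mu_g^\sigma<0$ exactly when $g$ is open.*

*(b) If $k\le m$, then $v_\sigma=w_R-w_\sigma$ satisfies $g_{\rm out}(v_\sigma)\ge\Delta$ and*
$$
-g(v_\sigma)\ge\frac{|\mu_g^\sigma|}{32\theta}\qquad\text{for every open }g\ne g_{\rm out}.
$$

*Proof.* For $S\subseteq B_\sigma$, equations (2) and (4) show that $w_S$ and $\mu^S$ are $O_0(1)$ and differ by $O_0(\ell)$ from their values at $\ell=0$. It suffices to prove the inequalities at $\ell=0$ with a factor of two to spare, and then take $C_1$ large. So assume $\ell=0$. Then $w_\sigma=c^s$.

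(a) Write $\mu_j$ and $\nu_j$ for the multipliers of $g_j^{\sigma_j}$ and $b_j$, and set $\nu_{m+1}=0$. The $x$-coordinates of (4) give
$$
\delta\mu_{m+1}=-\Delta,\qquad(-1)^{\sigma_j}\delta\mu_j=\mu_{j+1}\quad(j\le m).
$$
Hence $\mu_j=-\pi_j\delta^j$. The $z$-coordinates give
$$
\nu_j=\theta\delta^j(1-\theta-\pi_j)-\theta\sum_{i>j}\omega_{i-j}(\mu_i+\nu_i).
$$
Backward induction shows that $|\nu_j|\le\delta^j$, and therefore
$$
\nu_j=\theta\delta^j\big(1-\theta-\pi_j+O(\delta)\big).
$$
On open levels this lies between $-2\theta^2\delta^j$ and $-\frac12\theta^2\delta^j$. On closed levels it is at least $\theta\delta^j$. All multipliers have magnitude at least $\delta^{m+1}\ge4\Delta$.

(b) The vector $v_\sigma$ is the projection of $c-c^s$ onto $\ker G_R$, and its $s$-coordinates vanish. All levels below $k$ are closed, which forces $x_j=z_j=0$ for $j<k$. We therefore restrict all vectors and forms to the $x$- and $z$-coordinates of level at least $k$.

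Let $c'$ be the restriction of $c$, and let $N$ have as rows the closed forms of level greater than $k$. Then
$$
v_\sigma=c'+N^\top y,\qquad y=-(NN^\top)^{-1}Nc' .
$$
If there are no such forms, we omit the terms containing $y$.

We use the weighted norm $|y|_k=\max_\alpha|y_\alpha|/\omega_{\mathrm{level}(\alpha)-k}$. Put $\beta=(1-\theta)\theta\delta^k$. Since $\delta^i\le4\delta\omega_i$ for $i\ge1$ and $\Delta/\beta\le\delta^{m+1-k}$,
$$
c'=-\beta(e_{z_k}+r),\qquad|r|_k\le4\delta .
$$

For $j>k$, call $x_{j-1}$ the *leading coordinate* of $g_j^{\sigma_j}$, and call $z_j$ the leading coordinate of $b_j$. These coordinates are distinct, none is $z_k$, and their coefficients are $\pm1$. Every other coefficient of a level-$j$ form on a level-$i$ coordinate has magnitude at most $\theta\omega_{j-i}$.

Write $N=J+D$, where $J$ contains the leading coefficients. Then $JJ^\top=I$ and $Je_{z_k}=0$. By Lemma 10, in the weighted operator norm, $J$ and $J^\top$ are $O(1)$, while $D$ and $D^\top$ are $O(\theta)$. It follows that $NN^\top=I+O(\theta)$ in this norm and $|Nc'|_k=O(\theta)\beta$. A Neumann series gives $|y|_k=O(\theta)\beta$. Consequently,
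$$
v_\sigma=-\beta e_{z_k}+J^\top y+r',\qquad r'=D^\top y-\beta r,\qquad|r'|_k=O(\theta^2)\beta. \tag{5}
$$

Let $g$ be an open form of level $j>k$. Its leading coordinate vanishes on the first two terms of (5). It therefore contributes $O(\theta^2)\beta\omega_{j-k}$ to $g(v_\sigma)$, since adjacent weights differ by a factor of at most four. The remaining coefficients contribute exactly $-\theta\beta\omega_{j-k}$ on the first term of (5). By Lemma 10, they contribute $O(\theta^2)\beta\omega_{j-k}$ on the other two. Hence
$$
-g(v_\sigma)\ge\tfrac14\theta^2\delta^k\omega_{j-k}\ge\frac{\delta^j}{16\theta}\ge\frac{|\mu_g^\sigma|}{16\theta}.
$$

At level $k$, the restricted forms are $b_k=z_k$ and $g_{\rm out}=\pm\delta x_k-\theta z_k$. Equation (5) gives
$$
-b_k(v_\sigma)\ge\frac\beta2\ge\frac{|\nu_k|}{8\theta},\qquad g_{\rm out}(v_\sigma)\ge\frac{\theta\beta}2\ge2\Delta .\qquad∎
$$

**Lemma 3.** *Suppose $k\le m$, and let $v'_\sigma=w_E-w_\sigma$. Both $g_{\rm out}(v'_\sigma)$ and $-g_{\rm in}(v'_\sigma)$ are at least $1/O_0(1)$. There is a number $0<\tau_\sigma=O_0(\ell)$ such that*
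$$
y_\sigma:=w_\sigma+\tau_\sigma v'_\sigma\in\ker G_{B_{\sigma^+}},\qquad\|y_\sigma-w_{\sigma^+}\|\ge\ell\Delta .
$$

*Proof.* Let $P$ be the projection onto $\ker G_E$. Equation (4) gives
$$
v'_\sigma=P(c-w_\sigma)=|\mu^\sigma_{g_{\rm out}}|\,Pg_{\rm out}.
$$
The norm $\|Pg_{\rm out}\|$ is the distance from $g_{\rm out}$ to the span of $E$, which is at least $1/O_0(1)$ by (2). This proves the bound on $g_{\rm out}(v'_\sigma)$.

On $\ker G_E$ we have $z=0$, and the equations below level $k$ give $x_{k-1}=O_0(\ell)\|w\|$. Thus, on this subspace,
$$
(g_{\rm in}+g_{\rm out})(w)=\ell_ks_k-2x_{k-1}=O_0(\ell)\|w\| .
$$
Applying this to $v'_\sigma$ gives $-g_{\rm in}(v'_\sigma)\ge1/O_0(1)$. Applying it to $w_\sigma$, and using Lemma 1, gives $0<g_{\rm in}(w_\sigma)=O_0(\ell)$. Set $\tau_\sigma=-g_{\rm in}(w_\sigma)/g_{\rm in}(v'_\sigma)$, which is at most $1/2$.

Only $g_k^1$ involves $s_k$, so (4) gives
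$$
s_k(y_\sigma)=\tfrac12+(1-\tau_\sigma)\sigma_k\ell_k\mu^\sigma_{g_{\rm out}},\qquad s_k(w_{\sigma^+})=\tfrac12+(1-\sigma_k)\ell_k\mu^{\sigma^+}_{g_{\rm in}} .
$$
One of these equals $1/2$. By Lemma 2(a), the other differs from $1/2$ by at least $\ell\Delta$. ∎

We take $C_1$ large enough that all $w_\sigma$ and $y_\sigma$ lie within distance $\Delta/8$ of $c^s$. Applying Lemma 1 at both endpoints gives
$$
g\ge\varepsilon\ \text{ on }[w_\sigma,y_\sigma]\qquad\text{for all }g\in\mathcal H\setminus(B_\sigma\cup B_{\sigma^+}). \tag{6}
$$

### A.3 The Newton iterations

For $g\in\mathcal H$, define the scaled residual
$$
\rho_g(w)=K-K^2g(w).
$$
The example $Kg$ is active exactly when $\rho_g>0$. Its loss is $(\rho_g)_+^2/(2K^2)$, with gradient $-(\rho_g)_+g$. Since $f(w_t)\le f(0)=n/2$, every iterate satisfies
$$
\rho_g(w_t)\le K\sqrt n\qquad\text{for all }g\in\mathcal H. \tag{7}
$$

We say that a point has *pattern* $S$ if its active examples are all the light examples and the heavy examples indexed by $S$. Let $\bar w_S$ be the corresponding Newton point. At such a point the generalized Hessian is at least $I/2$, so (S2) gives
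$$
\eta K^2\ge\frac{\gamma}{2C_0}\ge128\theta. \tag{8}
$$
Below, $w$ is the current iterate, $v$ is its Newton direction, and $w^+=w+\eta v$.

**Lemma 4.** *For $S\subseteq\mathcal H$ and $g\in S$, we have $\bar w_S=w_S+O_2(1/K)$ and $\rho_g(\bar w_S)=\mu_g^S+O_2(1/K)$.*

*Proof.* The Newton point and its scaled residuals solve
$$
\begin{pmatrix}Q&-G_S^\top\\G_S&K^{-2}I\end{pmatrix}\begin{pmatrix}\bar w_S\\\rho\end{pmatrix}=\begin{pmatrix}\tilde c\\K^{-1}\mathbf 1\end{pmatrix}.
$$
By (3), this is an $O_0(1/K)$ perturbation of the system $w-G_S^\top\mu=c$, $G_Sw=0$. By (2), the latter system has an inverse of norm $O_2(1)$. ∎

Call $w$ *priced at $\sigma$* if
$$
\|w-w_\sigma\|\le K^{-1/2},\qquad|\rho_g(w)-\mu_g^\sigma|\le K^{-1/2}\quad\text{for all }g\in B_\sigma .
$$
Such a point lies in $U$. By Lemmas 1 and 2(a), its active heavy examples are exactly the closed members of $B_\sigma$.

**Lemma 5 (Pricing).** *Suppose that an iterate $w=O_2(1)$ has pattern $B_\sigma$, that $\|w-w_\sigma\|\ge\ell\Delta/2$, and that $\rho_g(w)=O_2(1)$ for every open $g\in B_\sigma$. Then $w^+$ is priced at $\sigma$.*

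*Proof.* Let $\bar w=\bar w_{B_\sigma}$. By Lemma 4, $\bar w$ is priced at $\sigma$, so (S3) gives $1\le\eta\le\eta^*$.

Since $\nabla q(\bar w)=\sum_{g\in B_\sigma}\rho_g(\bar w)g$ and only the closed forms are active at $\bar w$,
$$
\phi'(1)=\sum_{g\text{ open}}\rho_g(\bar w)\,g(v)=K^{-2}\sum_{g\text{ open}}\rho_g(\bar w)\big(\rho_g(w)-\rho_g(\bar w)\big)=O_2(K^{-2}).
$$
The point $\bar w$ is at distance at least $\Delta/10$ from the boundary of $U$, and $v=O_2(1)$. While the line stays in $U$, the derivative $\phi'$ increases at rate at least $\|v\|^2/2\ge1/O_2(1)$. Hence $0\le\eta-1\le\eta^*-1=O_2(K^{-2})$.

It follows that $w^+=w_\sigma+O_2(1/K)$. For $g\in B_\sigma$, we have $0\le\rho_g(w)\le K\sqrt n$ by (7), so
$$
\rho_g(w^+)=\rho_g(\bar w)+(\eta-1)\big(\rho_g(\bar w)-\rho_g(w)\big)=\mu_g^\sigma+O_2(1/K).
$$
Both errors are at most $K^{-1/2}$ when $C_3$ is large. ∎

**Lemma 6 (Relocking).** *Suppose that an iterate $w$ is priced at $\sigma$ and $k\le m$. Then $w^+=w_\sigma+O_2(K^{-1/2})$ has pattern $E$, and $\Delta\le\rho_g(w^+)=O_2(1)$ for every $g\in E$.*

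*Proof.* The pattern of $w$ is $R$, so $v=v_\sigma+O_2(K^{-1/2})$. Write $h=\eta K^2$. For every heavy form,
$$
\rho_g(w^+)=\rho_g(w)-h\,g(v).
$$
If $g\ne g_{\rm out}$ is open, Lemma 2(b) gives $-g(v)\ge|\mu_g^\sigma|/(64\theta)$. By (8),
$$
\rho_g(w^+)\ge-|\mu_g^\sigma|-K^{-1/2}+2|\mu_g^\sigma|\ge\Delta .
$$
Since $g_{\rm out}(v)>0$, the form $g_{\rm out}$ stays inactive.

To bound $h$ from above, remove the loss of the example $Kb_k$ from $f$. The remainder is convex and has the same value and gradient as $f$ at $w$. Condition (S1) therefore implies
$$
0\ge K^2\big(f(w^+)-f(w)\big)\ge h\,\phi'(0)+\tfrac12\big(\rho_{b_k}(w)+h|b_k(v)|\big)^2 .
$$
Here $\phi'(0)=\langle\nabla f(w),v\rangle=O_2(1)$, $\rho_{b_k}(w)=O_2(1)$ and $|b_k(v)|\ge\Delta$. Thus $h=O_2(1)$.

This proves the upper bounds on the residuals and shows that $w^+-w=O_2(K^{-2})$. So the light examples stay active, and the forms outside $B_\sigma$ stay inactive. Finally, for $g\in R$,
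$$
\rho_g(w^+)=(1-\eta)\rho_g(w)+\eta\rho_g(\bar w_R)=\mu_g^\sigma+O_2(K^{-1/2})\ge\Delta .\qquad∎
$$

**Lemma 7 (Moving).** *From the iterate produced by Lemma 6, the method takes at least one and finitely many steps, all ending in $U$, and reaches an iterate satisfying the hypotheses of Lemma 5 for $\sigma^+$.*

*Proof.* Denote the starting iterate by $w'$. As long as the pattern is $E$, the Newton point is $\bar w_E$, and the next iterate lies further along the ray
$$
w(\tau)=w'+\tau(\bar w_E-w')=w_\sigma+\tau v'_\sigma+(1+\tau)O_2(K^{-1/2}).
$$
By Lemma 3,
$$
g_{\rm in}(w(\tau))=(\tau_\sigma-\tau)\,|g_{\rm in}(v'_\sigma)|+(1+\tau)O_2(K^{-1/2}). \tag{9}
$$
Together with (7), this shows that every iterate on the ray has $\tau\le\tau_\sigma+O_2(K^{-1/2})$. For large $C_3$, this bound is $O_0(\ell)$.

For all $\tau\ge0$ in this range, $w(\tau)$ is within $O_2(K^{-1/2})$ of the segment $[w_\sigma,y_\sigma]$. It lies in $U$, and by (6) all forms outside $B_\sigma\cup B_{\sigma^+}$ are inactive there. The form $g_{\rm out}$ increases along the ray, so it also stays inactive. For $g\in E$, the bound $\rho_g(\bar w_E)=O_0(1)$ gives
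$$
\rho_g(w(\tau))=(1-\tau)\rho_g(w')+\tau\rho_g(\bar w_E)\ge\Delta/2-O_0(\ell)>0 .
$$
These residuals also remain $O_2(1)$.

The only possible change of pattern is therefore the activation of $g_{\rm in}$. It happens after finitely many steps by (8). At that iterate, (7) and (9) give $\tau=\tau_\sigma+O_2(K^{-1/2})$. The iterate equals $y_\sigma+O_2(K^{-1/2})$ and has pattern $B_{\sigma^+}$.

By Lemma 3, its distance from $w_{\sigma^+}$ is at least $\ell\Delta/2$. Level $k$ is closed for $\sigma^+$, so every open member of $B_{\sigma^+}$ belongs to $E$ and has residual $O_2(1)$. ∎

**Lemma 8 (Initialization).** *The iterate $w_1$ satisfies the hypotheses of Lemma 5 for $\sigma=0$.*

*Proof.* All examples are active at $w_0=0$. Since $w_{\mathcal H}=0$, the first Newton point is $\bar w=O_2(1/K)$. Write $\mu=\mu^{\mathcal H}$ and $M=s_0(c)/\varepsilon\ge1/\varepsilon$. The $s$-coordinates of (4) give
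$$
\mu_{g_\star}=-M,\qquad\mu_{g_j^1}=-\frac1{2\ell_j}.
$$
Substitute these values and the definition of $g_\star$ into (4). By (2),
$$
\mu_g=\frac{2M}{2m+1}+O_1(1)\qquad(g\in B_0).
$$

Consider step-sizes $\eta=1+h/K$ with $0\le h\le M$. All light examples are active at $\eta\bar w$, and
$$
\rho_g(\eta\bar w)=\eta\rho_g(\bar w)-h=\mu_g-h+O_2(1/K). \tag{10}
$$
We also have $\nabla q(\eta\bar w)=\sum_g\mu_g\,g+O_2(1/K)$, $K\bar w=O_2(1)$ and $Kg(\bar w)=1+O_2(1/K)$. Hence
$$
K\phi'(1+h/K)=\sum_{g\in\mathcal H}\min\{\mu_g,h\}+O_2(1/K).
$$

Let $h_0=3M/(4m+2)$. For large $C_2$, we have $\mu_g\ge h_0+1$ on $B_0$, and the last display at $h=h_0$ equals $M/2+O_1(1)>0$. Condition (S3) therefore gives $\eta_0=1+h/K$ with $0\le h\le h_0$.

By (10), $w_1$ has pattern $B_0$, with residuals $O_2(1)$. Finally, $w_1=O_2(1/K)$, whereas $\|w_{B_0}\|\ge1$. ∎

### A.4 Completing the proof

By Lemmas 8 and 5, $w_2$ is priced at $\sigma=0$. Whenever an iterate is priced at $\sigma$ and $k\le m$, Lemmas 6, 7 and 5 lead to an iterate priced at $\sigma^+$. This takes at least three iterations, all of which end in $U$.

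Being priced is defined by the fixed tolerance $K^{-1/2}$. The constants in these three lemmas are thus the same in every round, and errors do not accumulate. There are $2^m-1$ rounds, so
$$
w_t\in U\qquad\text{for }2\le t\le2+3(2^m-1)=3\cdot2^m-1 .
$$
Each such iterate misclassifies at least $n/9$ examples, and each of those contributes at least $1/2$ to $f$.

For separability, let $w^\circ=K^{-1}G_{\mathcal H}^{-1}\mathbf 1=O_2(1/K)$ and
$$
w^\dagger=w^\circ+2Ke_{u_1}.
$$
Every heavy example has margin one at $w^\circ$ and a nonnegative $u_1$-entry. Every light example has margin at least $2-O_2(1/K)$ at $w^\dagger$. So all margins at $w^\dagger$ are at least one. Since $K\le\|w^\dagger\|\le3K$,
$$
\min f\le\tfrac12K^{-3}(3K)^2\le2^{-d}.
$$

All entries have $O(d)$ bits. For $g_\star$, this uses $\operatorname{lcm}(1,\dots,m+1)=2^{O(m)}$.

For $\lambda=0$, take $\Lambda=0$. For $\lambda>0$, multiply every example by a power of two $\chi$ such that $K^{-3}/4<\lambda/\chi^2\le K^{-3}$. The substitution $w\mapsto\chi w$ gives the problem above with $\Lambda=(\lambda/\chi^2)I$. It preserves the margins, the Newton iteration and admissibility. The condition number is at most $4C_0K^5=2^{O(d)}$. ∎

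## B Proofs of the Corollaries

### B.1 Proof of Corollary 1

Since $\lambda I\preceq H_t\preceq LI$, condition (S2) gives $\eta_t\ge\gamma/\kappa$. By strong convexity,
$$
-\phi_t'(0)\ge\frac{\|\nabla f(w_t)\|^2}L\ge\frac2\kappa\big(f(w_t)-\min f\big).
$$
An Armijo step therefore multiplies the suboptimality by at most $1-2\zeta\gamma/\kappa^2$. From the same point, exact line-search does at least as well as Armijo backtracking with $\zeta=\gamma=1/2$.

For the lower bound, the dataset of Theorem 1 has $\kappa\le2^{Cm}$ for a constant $C$. Take $m=\lfloor(\log_2\bar\kappa)/C\rfloor$. The initial suboptimality is at most $n/2$. By Theorem 1 and (S1), the suboptimality is at least $n/18-2^{-d}>n/20$ for all $t<3\cdot2^m$. ∎

### B.2 Proof of Corollary 2

By the rescaling in Section A.4, we may assume $\lambda\le K^{-3}$. Let $T=I+Cw^\dagger w^{\dagger\top}$, and replace each example of Section A.1 by
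$$
Ta_i=a_i+C\langle a_i,w^\dagger\rangle w^\dagger .
$$
The first term has norm $O(K)$. The second is a positive multiple of $w^\dagger$ with norm at least $CK$. For $C$ large in terms of $\alpha$, every new example is within angle $\alpha$ of $w^\dagger$.

The substitution $w\mapsto Tw$ turns the new problem into that of Appendix A with $\Lambda=\lambda T^{-2}\preceq K^{-3}I$. The margins, the Newton iteration and both line-searches are invariant under this substitution. ∎

## C Proof of Theorem 2

Take the dataset of Appendix A with $\Lambda=0$, and write $r_i(w)=1-\langle a_i,w\rangle$. Consider the iterates $w_t$ and Newton points $\bar w_t$ for $t<3\cdot2^m$. By Lemma 4 and $\|w_S\|\le\|c\|$, they all lie in the open ball $W$ of radius $d$ around the origin. None of these iterates is stationary, and $f$ is strictly convex near each of them. Choose a power of two $Z=2^{O(d)}$ such that $\sum_i|r_i|<Z$ on $W$.

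(a) Take $n$ observations with affine residuals $r_i/Z-1$, and one with residual $2+\sum_ir_i/Z$. For $|r|<1$,
$$
\psi(r-1)=\tfrac12r_+^2-r+\tfrac12,\qquad\psi(2+r)=r+\tfrac32 .
$$
The linear terms cancel, so the Huber objective equals $f/Z^2$ plus a constant on $W$.

The Newton directions therefore coincide. All Armijo trial points lie in $W$, so the Armijo steps coincide. The exact steps also coincide, because a strict local minimizer of a convex function on a line is its unique minimizer.

(b) Let $\tilde f$ be $q$ plus the losses of the heavy examples. Then $\tilde f\ge f$, with equality near each iterate considered. An Armijo trial point rejected for $f$ is also rejected for $\tilde f$, and the accepted point has the same value for both. The Newton directions and exact steps coincide as in (a). So the two objectives have the same iterates.

Now set
$$
\lambda_1=Z,\qquad\xi=Q^{1/2}\big(w-(1+Z)w^\circ\big),\qquad X_g=-KQ^{-1/2}g\quad(g\in\mathcal H).
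$$
Let $y$ be the image of the minimizer of $q$. Then $q(w)=\frac12\|\xi-y\|^2$ up to a constant. On $W$,
$$
\langle X_g,\xi\rangle=Z+1-Kg(w)>0 .
$$
Thus (1) equals $\tilde f$ plus a constant on the image of $W$. By affine invariance, the method started at the image of the origin follows the same trajectory. ∎

## D Common Results

**Lemma 9.** *Exact line-search on $[0,\infty)$ or $[0,1]$ is $1$-admissible. Armijo backtracking with factor $\gamma\in(0,1)$ and $\zeta\in(0,1/2]$ is $\gamma$-admissible.*

*Proof.* Condition (S1) is immediate. Put $\bar\eta=\langle v,Hv\rangle/(L\|v\|^2)\le1$. Since $\phi'(0)=-\langle v,Hv\rangle$, smoothness gives $\phi'<0$ on $[0,\bar\eta)$ and
$$
\phi(\eta)\le\phi(0)+\tfrac12\eta\phi'(0)\qquad(0\le\eta\le\bar\eta).
$$
This proves (S2) for all three rules.

Under the hypothesis of (S3), examples inactive at $w$ stay inactive on the whole segment $[w,\bar w]$. Let $\tilde\phi$ be the quadratic model along this segment. The difference $\tilde\phi-\phi$ is half the sum of the squared negative parts of residuals that start nonnegative. It is therefore nonnegative and nondecreasing.

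Hence $\phi'\le\tilde\phi'<0$ on $[0,1)$, which gives $\eta^*\ge1$. Moreover, $\phi(1)\le\tilde\phi(1)=\phi(0)+\frac12\phi'(0)$, so Armijo backtracking accepts the unit step. ∎

The last lemma is a standard estimate for matrices with polynomial off-diagonal decay (see Jaffard, 1990).

**Lemma 10.** *Suppose that the rows and columns of a matrix $M$ have integer levels, with at most two rows and two columns per level. Suppose that each entry in a row of level $j$ and a column of level $i$ has magnitude at most $h\omega_{j-i}$. Then $M$ and $M^\top$ have operator norm at most $40h$ with respect to $|\cdot|_k$, for every $k$.*

*Proof.* At least one of $|j-i|$ and $|i-k|$ is at least $|j-k|/2$, and the corresponding weight is at most $4\omega_{j-k}$. Since $\sum_{i\in\mathbb Z}\omega_i<5/2$,
$$
\sum_i\omega_{j-i}\,\omega_{i-k}\le4\omega_{j-k}\sum_i(\omega_{j-i}+\omega_{i-k})\le20\,\omega_{j-k}.
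$$
Allowing two indices per level gives the factor $40$. ∎
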